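\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\negl}{n^{-\omega(1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Hidden Community Is Either Recoverable\\ or Invisible in Polynomial Time}
\author{Claude}
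\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hidden community model, the entries of a symmetric $n\times n$ matrix have law $P$ inside an unknown set of about $K=o(n)$ indices and law $Q$ elsewhere. The information limits for recovering the set can lie far below the point $\lambda=K^2\chi^2(P\|Q)/n=1/e$ at which message passing starts to succeed. We prove two unconditional dichotomies for all polynomial-time algorithms in this gap. They hold for Gaussian entries and for bounded log likelihood ratios, sparse graphs included, when $1/K\le\chi^2(P\|Q)=o(1/\log n)$.

First, suppose that an estimator's correlation with the community exceeds that of message passing by any constant factor. Then it can be converted into an algorithm for weak recovery, and for exact recovery above the corresponding information limit. The price is an arbitrarily small relative increase in the size and strength of the community. At the information limit of weak recovery, it is enough to beat a guess that ignores the data.

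Second, for $\lambda\le n^{-\Omega(1)}$ and any constant $c$, we construct an efficiently samplable random matrix that contains no community, such that any test telling it from the hidden community model with advantage $n^{-c}$ can be converted in the same way. In this range, therefore, the gap between detection and recovery comes entirely from the choice of null hypothesis. The two laws merge in total variation below the information limit of weak recovery and are asymptotically singular above it.
\end{abstract}

\section{Introduction}

Finding a small group of unusually related objects from pairwise measurements is a basic task in network analysis. It is also a standard example of a problem in which the data appear to contain more than an efficient algorithm can extract. This paper concerns the following model.

\begin{definition}[Hidden Community Model]
Put $\rho=K/n$. Let $\xi_1,\dots,\xi_n$ be independent $\Bern(\rho)$ labels, and call the elements of $C^*=\{i:\xi_i=1\}$ \emph{members}. Given $\xi$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent, with law $P$ if $\xi_i\xi_j=1$ and law $Q$ otherwise. We write $\PP$ for this model, and $\QQ$ for the law of a matrix whose entries all have law $Q$.
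\end{definition}

The two main examples are these.
\begin{itemize}
\item Bernoulli case: $P=\Bern(p)$ and $Q=\Bern(q)$. For $p>q$, this is a dense subgraph planted in an Erd\H{o}s--R\'enyi graph.
\item Gaussian case: $P=\cN(\mu,1)$ and $Q=\cN(0,1)$. This is a submatrix of elevated mean planted in noise.
\end{itemize}

\begin{definition}[Weak and Exact Recovery]
An estimator $\widehat C$ achieves \emph{weak recovery} if $|\widehat C\triangle C^*|/K\to0$ in probability, and \emph{exact recovery} if $\widehat C=C^*$ with probability tending to one.
\end{definition}

Hajek, Wu and Xu \cite{HWX} found the information limits of both tasks when $|C^*|$ is conditioned to equal $K$. In the setting of this paper, their Theorems 1 and 2 say that weak recovery is possible if
\begin{equation}\label{eq:weak}
\liminf_{n\to\infty}\frac{K\,D(P\|Q)}{\log(n/K)}>2,
\end{equation}
and that exact recovery is possible if in addition
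\begin{equation}\label{eq:exact}
\liminf_{n\to\infty}\frac{K\,E_Q\big(\frac1K\log\frac nK\big)}{\log n}>1.
\end{equation}
Here $E_Q$ is the large deviation rate function of $\log\frac{\dd P}{\dd Q}$ under $Q$. The non-strict versions of these conditions are necessary. They also showed that one round of voting upgrades weak recovery to exact recovery under \eqref{eq:exact}, so that a computational barrier for exact recovery is also one for weak recovery. They left open whether the limits can be attained in polynomial time for $K=o(n)$.

The expected answer is no, and proving this unconditionally would separate P from NP. But even granting that answer, an efficient algorithm might find one percent of the members. It might estimate them slightly better than known methods do, or verify that a community is present without locating it. We therefore ask: \emph{if polynomial-time algorithms cannot recover the community, what can they learn about it?}

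We show that none of these intermediate outcomes occurs. If recovery is hard, then message passing is asymptotically optimal among all polynomial-time estimators (Theorem~\ref{thm:est}). If moreover the signal is polynomially below the message passing threshold, then the matrix is computationally indistinguishable from an explicit \emph{decoy} that has no community at all (Theorems~\ref{thm:empty} and~\ref{thm:main}). This holds even where $\PP$ is easily told from $\QQ$ by summing the entries.

The main idea is to run the voting step backwards. Voting takes an estimate of the community and produces a test for the membership of one index. We show that every efficient membership test contains an efficient estimate of the community, good enough to account for the test's performance. The estimate is read off by revealing the row of the tested index one entry at a time. An algorithm that slightly beats message passing thus contains one that beats it by more, and repeating this leads to recovery. The same reversal, applied to the \emph{error} of an estimator, gives a computational form of correlation decay, from which the decoy is built.

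\subsection{Related Work}

The threshold $\lambda=1/e$ for message passing is due to Deshpande and Montanari \cite{DM} and Montanari \cite{Mon}, and was extended to general sublinear sizes in \cite{HWXbp,HWXmp}. Evidence that recovery is hard below it comes from lower bounds for low-degree polynomials \cite{SW,SoW} and from low-degree conjectures \cite{Li}. All-or-nothing transitions for the Bayes estimator and for message passing appear in \cite{BMR}. Our results concern arbitrary polynomial-time algorithms and use no conjecture.

Reductions from planted clique give hardness of testing $\PP$ against $\QQ$ \cite{MW,HWXpc,BBH}. For $K\gg\sqrt n$ that test is easy in part of the region where recovery is conjectured to be hard, which is the detection--recovery gap. Bresler and Jiang \cite{BJ} covered part of this gap by changing the null hypothesis, assuming a variant of the planted clique conjecture. Testing one community against several has the same low-degree threshold as recovery, and reduces to recovery \cite{RSWY,SGSW}. Theorem~\ref{thm:main} goes in the opposite direction: it reduces recovery to a testing problem.

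The closest earlier results are self-reductions. Hirahara and Shimizu \cite{HS} proved the equivalence of search and decision versions of the planted clique conjecture. Nagda and Raghavendra \cite{NR} and Nagda and Wein \cite{NW} showed, for planted clique and the spiked Wigner model respectively, that slightly beating the best low-degree test implies strong detection. In these works the null has independent entries, a feature that \cite{NW} identifies as crucial to its method. For random local functions, Bogdanov and Qiao \cite{BQ} turned correlation into inversion, and Applebaum \cite{App} turned prediction into inversion.

We borrow several tools. Revealing coordinates one at a time is Yao's hybrid argument \cite{Yao}. The recursion behind the decoy is Weitz's self-avoiding walk recursion \cite{Weitz}. Splitting an instance into independent ones follows the cloning of \cite{BBH}, and validation on held-out data is used in \cite{DHSS,Li}. Raising a success probability by rerunning an algorithm on correlated copies of its input is used in \cite{NW}. Our version rests on reverse hypercontractivity \cite{Borell,MOS}.

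\paragraph{Notation}
We write
\[
\ell=\frac{\dd P}{\dd Q},\qquad d=\ell-1,\qquad \chi^2=\E_Q[d^2],\qquad \lambda=\frac{K^2\chi^2}{n}.
\]
Vector norms are Euclidean. For $S\subset[n]$, the matrix $A^S$ is obtained by \emph{erasing} $S$, that is, by replacing every entry with an index in $S$ by a fresh sample from $Q$. Its community is $C^*\setminus S$. A quantity is \emph{negligible} if it is $\negl$. Limits are taken along an arbitrary infinite set of values of $n$, so every statement also applies to subsequences.

\section{Overview of Main Results}

\subsection{Background and Assumptions}

The parameters $K,P,Q$ depend on $n$. The following is in force throughout.

\begin{assumption}\label{ass}
Either $1/B\le\ell\le B$ for a constant $B$ (the \emph{bounded case}), or $P=\cN(\mu,1)$ and $Q=\cN(0,1)$. Moreover, $K=o(n)$ and $1/K\le\chi^2=o(1/\log n)$.
\end{assumption}

In particular $K/\log n\to\infty$. Since $D(P\|Q)\asymp\chi^2$, the assumption covers the information limit \eqref{eq:weak} whenever $\log^2n\ll K\ll n$. Algorithms are randomized and know the parameters. They can sample from $P$ and $Q$, evaluate $\ell$, and do real arithmetic at unit cost.

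To vary the signal, let $P_t=Q+t(P-Q)$ in the bounded case and $P_t=\cN(t\mu,1)$ in the Gaussian case. We call $t$ the \emph{strength}. Let $\PP_{k,t}$ be the model with pair $(P_t,Q)$ and a uniformly random community of size exactly $k$. Fix an arbitrarily small $\delta\in(0,1)$, with $\delta\le1/(2B)$ in the bounded case, and set
\[
t_*=1+\delta,\qquad \PP^+=\PP_{\lfloor t_*K\rfloor,\,t_*}.
\]
Thus $\PP^+$ is the model of \cite{HWX} with a slightly larger and slightly stronger community than that of $\PP$.

\subsection{Estimation}

We measure an estimator $v$ with $\|v\|\le1$ by its correlation $\E\ip v\xi$. The constant vector achieves $K/\sqrt n$. Suppose $\lambda\to\lambda_0\in[0,1/e]$. The state evolution of message passing is $x\mapsto\lambda_0e^x$ \cite{DM,Mon}. It stops at the smallest solution $\tau\in[0,1]$ of
\[
\tau=\lambda_0e^\tau,
\]
which corresponds to correlation $e^{\tau/2}K/\sqrt n$.

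\begin{theorem}\label{thm:est}
Suppose $\lambda\to\lambda_0\in[0,1/e]$, and a polynomial-time estimator $v$ with $\|v\|\le1$ satisfies, under $\PP$,
\begin{equation}\label{eq:beat}
\liminf_{n\to\infty}\frac{\E\ip v\xi}{K/\sqrt n}>e^{\tau/2}.
\end{equation}
Then weak recovery under $\PP^+$ is possible in polynomial time. If the parameters of $\PP^+$ satisfy \eqref{eq:exact}, then so is exact recovery.
\end{theorem}

The constant is sharp, since every ratio below $e^{\tau/2}$ is attained in polynomial time (Remark~\ref{rmk:sharp}).

\begin{remark}
Theorem~\ref{thm:est} gives an equivalent form of the open problem in \cite{HWX}. Within a constant factor of the limit \eqref{eq:weak} we have $\lambda\asymp\rho\log(1/\rho)\to0$, so $\tau=0$. Hence polynomial time attains that limit if and only if, arbitrarily close to it, some efficient estimator beats the constant vector by a constant factor. In the Gaussian case with $K=cn/\log n$ and $c<1/(8e)$, the limit of exact recovery is $\lambda_0=8c$. Attaining it is equivalent to achieving \eqref{eq:beat} for all $\lambda_0$ slightly above $8c$.
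\end{remark}

\subsection{Detection}

We now define the decoy. Fix an integer $T\ge1$ and put $\kappa=1/(2\chi\sqrt n)$. Let $V\subset[n]$. A \emph{path} of length $r$ is a sequence $\gamma=(i_0,\dots,i_r)$ of distinct indices in $V$, and $\gamma j$ denotes its extension by $j$. Set $m_\gamma=0$ if $r=T$. For $r<T$, set
\begin{equation}\label{eq:saw}
\begin{gathered}
z_\gamma=\frac{\rho}{1-\rho}\prod_{a<r:\ i_r<i_{a+1}}\ell(A_{i_ai_r}),\qquad
L_\gamma=\prod_{j\in V\setminus\gamma}\big(1+m_{\gamma j}\,d(A_{i_rj})\big),\\
m_\gamma=\min\Big\{\kappa,\ \frac{z_\gamma L_\gamma}{1+z_\gamma L_\gamma}\Big\}.
\end{gathered}
\end{equation}
Without the cap $\kappa$ and the depth limit $T$, this is Weitz's exact recursion for the posterior probabilities of membership. As written, it takes time $n^{T+O(1)}$. When $V=[i]$, the number $m_{(i,j)}$ depends only on the entries inside $[i-1]$ and on $A_{i1},\dots,A_{i,j-1}$, so the following procedure is well defined.

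\begin{definition}[Decoy]
Generate the rows $(A_{ij})_{j<i}$ in the order $i=2,\dots,n$. With probability $1-\rho$, draw all entries of row $i$ from $Q$. Otherwise, for $j=1,\dots,i-1$ in turn, draw $A_{ij}$ from $m_{(i,j)}P+(1-m_{(i,j)})Q$, where $m_{(i,j)}$ is computed with $V=[i]$. Let $\DD_T$ be the law of the resulting matrix.
\end{definition}

Call a set $U\subset[n]$ a \emph{witness} if its log likelihood is too large to be explained by a search over sets of its size:
\[
\Lambda(U):=\sum_{i<j,\ i,j\in U}\log\ell(A_{ij})\ \ge\ \log\binom n{|U|}+K.
\]

\begin{theorem}[The decoy has no community]\label{thm:empty}
For every event $\mathcal E$,
\begin{equation}\label{eq:rare}
\DD_T(\mathcal E)\le e^{\rho K/2}\sqrt{\QQ(\mathcal E)}.
\end{equation}
In particular, under $\DD_T$ a witness exists with probability $e^{-\Omega(K)}$. If \eqref{eq:weak} holds, then under $\PP$ the set $C^*$ is a witness with probability tending to one, and so is the output of any weak recovery algorithm.
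\end{theorem}

So a recovery algorithm distinguishes $\PP$ from $\DD_T$. Our main result is the converse. Say that a recovery task is \emph{hard} if no polynomial-time algorithm achieves it under $\PP^+$ along any infinite subsequence.

\begin{theorem}[Recoverable or invisible]\label{thm:main}
Let $\lambda\le n^{-\Omega(1)}$. Suppose that weak recovery is hard, or that $\PP^+$ satisfies \eqref{eq:exact} and exact recovery is hard. Then the following hold for every fixed $T$.
\begin{enumerate}
\item Every polynomial-time test $\phi$ satisfies
\[
\big|\PP\{\phi=1\}-\DD_T\{\phi=1\}\big|\le O(K\lambda^{T/2})+\negl.
\]
\item Let $\widehat m=(m_{(i)})_{i\in[n]}$, computed with $V=[n]$. Under $\PP$, every polynomial-time estimator $v\in\mathbb R^n$ satisfies
\[
\E\|\widehat m-\xi\|^2\le\E\|v-\xi\|^2+O(\lambda^TK^2/n)+\negl.
\]
\end{enumerate}
\end{theorem}

For any prescribed $c$, a constant depth $T$ makes both errors smaller than $n^{-c}$. This depth does not depend on the running time of $\phi$ or $v$. The proof uses the test only as a subroutine, so it also has a purely statistical consequence.

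\begin{corollary}[The information limit]\label{cor:it}
Let $\lambda\le n^{-\Omega(1)}$, and fix $T$ with $K\lambda^{T/2}\to0$. The total variation distance between the laws of $A$ under $\PP$ and $\DD_T$ tends to $0$ if $\limsup KD(P\|Q)/\log(n/K)<2$, and tends to $1$ if \eqref{eq:weak} holds.
\end{corollary}

\begin{corollary}[Bernoulli and Gaussian cases]\label{cor:cases}
Let $K=\lfloor n^\alpha\rfloor$, where $\max\{0,2\alpha-1\}<\beta<\alpha<1$. Suppose that exact recovery is hard. Then for every $c$, no polynomial-time test distinguishes $\PP$ with advantage $n^{-c}$ from a certain efficiently samplable law that has the following property with probability tending to one.
\begin{itemize}
\item Bernoulli case, with $q=n^{-\beta}$ and $p/q>1$ fixed: every subgraph on $K$ vertices has edge density $(1+o(1))q$.
\item Gaussian case, with $\mu^2=n^{-\beta}$: every $K\times K$ principal submatrix has average entry $O(\sqrt{\log n/K})=o(\mu)$.
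\end{itemize}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\begin{remark}
The range of $(\alpha,\beta)$ in Corollary~\ref{cor:cases} is the whole interior of the region where recovery is possible but conjectured to be hard \cite{BBH}. It includes the points with $\beta<4\alpha-2$, where the sum of the entries distinguishes $\PP$ from $\QQ$.
\end{remark}

\begin{remark}
The theorems do not decide whether recovery is hard. Also, Theorem~\ref{thm:est} holds up to $\lambda=1/e$, whereas Theorem~\ref{thm:main} needs $\lambda$ to be polynomially small. We do not know whether a polynomial-time decoy exists for constant $\lambda<1/e$.
\end{remark}

Section~\ref{sec:prelim} collects the properties of $P$ and $Q$ that we need. Section~\ref{sec:est} proves Theorem~\ref{thm:est}, and Section~\ref{sec:det} proves Theorems~\ref{thm:empty} and~\ref{thm:main}.

\section{Consequences of the Assumptions on $P$ and $Q$}\label{sec:prelim}

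Under Assumption~\ref{ass}, for each integer $a\ge2$ there is a constant $C_a$ such that
\begin{equation}\label{eq:mom}
\E_Q[d]=0,\qquad \E_P[d]=\chi^2,\qquad \E_Q|d|^a+\E_P|d|^a\le C_a\chi^2.
\end{equation}
This is immediate in the bounded case. In the Gaussian case $\chi^2=e^{\mu^2}-1$, and the absolute moments are $O(|\mu|^a)$.

Strengths are always constants in $[1/2,t_*]$. Each pair $(P_t,Q)$ is again Gaussian, or bounded with constant $2B$. Its divergence $\chi_t^2$ satisfies
\[
\chi_t^2=(1+o(1))t^2\chi^2,\qquad \lambda_t:=(tK)^2\chi_t^2/n=(1+o(1))t^4\lambda.
\]
A matrix of strength $t$ can be \emph{degraded} to any strength $s<t$. Put $\sigma=s/t$. In the bounded case, keep each entry with probability $\sigma$ and otherwise redraw it from $Q$. In the Gaussian case, use $\sigma A+\sqrt{1-\sigma^2}\,Z$ with an independent $Z\sim\QQ$.

The strength lost in this way can be used to produce independent data, or to repeat an experiment.

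\begin{lemma}[Splitting]\label{lem:split}
Fix $s<t$. There are constants $b>0$ and $\theta\in(0,1)$ such that a matrix of strength $t$ can be turned efficiently into matrices $A',H_1,\dots,H_n$ that have the same community and are independent given $\xi$. The matrix $A'$ has strength $s$. The matrix $H_r$ has a known pair $(P'_r,Q')$, for which $d_r=\dd P'_r/\dd Q'-1$ satisfies
\[
|d_r|\le b,\qquad \omega_r:=\E_{Q'}[d_r^2]\ge\theta^r\chi^2.
\]
\end{lemma}

\begin{proof}
In the bounded case, an entry $x$ has law $(1+\zeta\psi)Q$, where $\zeta\in\{0,1\}$ is unknown and $\psi=td$ satisfies $|\psi|\le b$ for a constant $b$. Put $\sigma=s/t$ and $\eta=(1-\sigma)/(1+b)$. Output
\begin{itemize}
\item $(x,y)$ with $y\sim(1+\eta\psi)Q$, with probability $\sigma$;
\item $(y,x)$ with $y\sim Q$, with probability $\eta$;
\item $(y,y')\sim Q\otimes(1-\sigma\psi/b)Q$, with the remaining probability $\eta b$.
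\end{itemize}
These laws can be sampled by rejection. With respect to $Q\otimes Q$, the output has density
\[
\sigma(1+\zeta\psi_1)(1+\eta\psi_2)+\eta(1+\zeta\psi_2)+\eta b-\sigma\eta\psi_2
=(1+\zeta\sigma\psi_1)(1+\zeta\eta\psi_2),
\]
where $\psi_1,\psi_2$ are the values of $\psi$ at the two coordinates. The first coordinates form $A'$, and the second form a matrix $H$ with divergence $\Theta(\chi^2)$.

In the Gaussian case, take $A'=\sigma A+\sqrt{1-\sigma^2}\,Z$ and let $H$ consist of the signs of $\sqrt{1-\sigma^2}\,A-\sigma Z$. Again $H$ is independent of $A'$ given $\xi$, and has bounded likelihood ratio and divergence $\Theta(\chi^2)$.

Finally, apply the first construction to $H$ with $\sigma=1/2$. Call the first output $H_1$, and repeat on the second output.
\end{proof}

\begin{lemma}[Repetition]\label{lem:repeat}
Fix $s<t$. There is a constant $C$ with the following property. Fix $\xi$, and consider a randomized experiment on a matrix of strength $s$ that succeeds with probability $\beta$. Let $M\ge2$. Degrade a single matrix of strength $t$ independently $\lceil M^C\rceil$ times, and run the experiment independently on each copy. Then some run succeeds with probability at least $\min\{M\beta,\,1-1/M\}$.
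\end{lemma}

The proof is in Appendix~\ref{app:repeat}.

\section{Estimation for the General $P/Q$ Model}\label{sec:est}

\subsection{Scores and Amplification}

The \emph{gain} of a vector $m\in\mathbb R^n$ is
\[
G(m)=2\ip m\xi-\|m\|^2=|C^*|-\|m-\xi\|^2,
\]
and its \emph{score} at strength $t$ is $\chi_t^2G(m)$. For $g>0$, let $[m]_g$ be obtained by clipping the coordinates of $m$ to $[0,1]$ and then, if necessary, scaling the squared norm down to $g$. Clipping cannot reduce the gain, and $g+\|m\|^2\ge2\sqrt g\,\|m\|$. Hence
\begin{equation}\label{eq:gain}
G(m)\ge g\quad\Longrightarrow\quad \ip m\xi\ge\max\{g/2,\sqrt g\,\|m\|\}\quad\text{and}\quad G([m]_g)\ge g.
\end{equation}
Conversely, if $\|v\|\le1$ and $\ip v\xi\ge\sqrt g$, then $G(\sqrt g\,v)\ge g$.

\begin{definition}
A known sequence $x=x_n>0$ is \emph{reachable at $t$} if there are a polynomial-time estimator $m$ and a constant $c$ such that, for all large $n$,
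\[
\max_{k\le tK}\ \PP_{k,t}\{\chi_t^2G(m)\ge x\}\ge n^{-c}.
\]
\end{definition}

By degrading, a score reachable at $t$ is reachable at all larger strengths. A score obtained with probability $n^{-O(1)}$ under $\PP$ is reachable at every $t>1$, because $\PP\{|C^*|>tK\}=e^{-\Omega(K)}$ is negligible. By \emph{weak recovery at $t$} we mean weak recovery in polynomial time under $\PP_{\lfloor tK\rfloor,t}$.

An estimator is \emph{symmetric} if its output law is equivariant under permutations of $[n]$. Relabeling the input at random makes any estimator symmetric without affecting its performance.

\begin{lemma}[Amplification]\label{lem:amp}
Suppose $x=\Omega(1)$ is reachable at $s$. Let $t>s$ and $g=x/\chi_t^2$. There is a symmetric polynomial-time estimator $m$ with $m\in[0,1]^n$ and $\|m\|^2\le g$ on every input, such that $\PP_{k,t}\{G(m)\ge g\}\to1$ uniformly over $k\ge sK$.
\end{lemma}

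\begin{proof}
Put $g'=x/\chi_s^2$, and let $k_0\le sK$ be a size at which the given estimator succeeds with probability at least $n^{-c}$. Consider the following experiment at strength $s$. Order the indices at random and erase the first $j$ of them, with $j$ uniform in $\{0,\dots,n\}$. Then run the symmetrized estimator and apply $[\,\cdot\,]_{g'}$.

Exactly $k_0$ members survive with probability at least $1/(n+1)$. The gain of a nonnegative vector can only increase when the community is enlarged. So for every $\xi$ of size $k\ge sK$, the experiment yields gain at least $g'$ with probability at least $n^{-c-2}$.

Split the input into a matrix of strength $(s+t)/2$ and $H_1$. By Lemma~\ref{lem:repeat} with $M=n^{c+2}$, the first matrix yields a list of polynomial length that contains a vector of gain at least $g'$ with probability $1-o(1)$. For each $m$ in the list, compute
\[
Z(m)=\frac2{\omega_1}\sum_{i<j}m_im_j\,d_1\big((H_1)_{ij}\big).
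\]
Given $\xi$ and the list, the mean of $Z(m)$ is within $g'$ of $\ip m\xi^2$. Its variance is $O(g'^2/\chi^2)$, and its terms are independent and of size $O(1/\chi^2)$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every $m$ in the list satisfies
\[
\big|Z(m)-\ip m\xi^2\big|=O\Big(g'+\frac{g'\sqrt{\log n}}{\chi}+\frac{\log n}{\chi^2}\Big)=o(g'^2).
\]
The last step uses $1/g'=O(\chi^2)$ and $\chi^2\log n\to0$. Therefore $2\sqrt{\max\{Z(m),0\}}-\|m\|^2=G(m)+o(g')$. The vector maximizing the left side has gain at least $(1-o(1))g'\ge g$. Apply $[\,\cdot\,]_g$ to it and symmetrize.
\end{proof}

\subsection{The Voting Step and Its Reversal}

One step of message passing maps the score $x$ to $\lambda e^x$. This remains true when the input is an arbitrary estimator.

\begin{lemma}[Forward step]\label{lem:fwd}
Let $\lambda\to\lambda_0>0$. If a constant $x$ is reachable at $s$ and $t>s$, then every positive constant $y<t^4\lambda_0e^x$ is reachable at $t$.
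\end{lemma}

\begin{proof}
Work under $\PP_{k,t}$ with $k=\lfloor tK\rfloor$. In this proof $d$ and $\chi$ refer to $(P_t,Q)$. Take $m$ and $g$ from Lemma~\ref{lem:amp}. For each $i$, let $m^i$ be $m(A^{\{i\}})$ with coordinate $i$ set to zero. Then $G(m^i)\ge g$ with probability $1-o(1)$, and $m^i$ is independent of row $i$ given $\xi$. Define
\[
Z_i=\prod_{j\ne i}\frac{1+m^i_j\,d(A_{ij})}{\sqrt{1+\chi^2(m^i_j)^2}},\qquad
a=e^{(1-\chi^2)x/2},\qquad m'_i=\min\Big\{1,\frac kn\,aZ_i\Big\}.
\]
Condition on $\xi$ and $m^i$. For a nonmember, $\E Z_i^2=1$, so its expected contribution to $G(m')$ is at least $-(ka/n)^2$.

A member contributes $2m'_i-m_i'^2\ge0$. If $G(m^i)\ge g$, then \eqref{eq:mom} and the bounds $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$ give
\[
\bar Z:=\E Z_i\ge\exp\big(\chi^2G(m^i)/2-\chi^4g/2\big)\ge a,\qquad \E Z_i^2\le e^{C_2x}\bar Z^2.
\]
Let $W=(k/n)a^2Z_i/\bar Z$. Either $W\le m'_i$ or $m'_i=1$, so $2m'_i-m_i'^2\ge2W-W^2$. The mean of the right side is $2ka^2/n-O(k^2/n^2)$.

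Summing over $i$ gives $\E G(m')\ge(1-o(1))e^xk^2/n$, so the expected score exceeds $y$ by a constant. The score is at most $k\chi^2\le n$, so it is at least $y$ with probability $\Omega(1/n)$.
\end{proof}

The next lemma is the key to both main theorems. To state it, call a function of the matrix \emph{tractable} if it is bounded by $n^{O(1)}$ and, for every $c$, some polynomial-time algorithm approximates it on every input to within $n^{-c}$, with failure probability at most $n^{-c}$. The function may also depend on an index that takes polynomially many values.

By Monte Carlo averaging, the mean output of a bounded polynomial-time algorithm is tractable. For the same reason, tractability is preserved by averaging over an efficiently sampled modification of the input. It is also preserved by composition with elementary operations that have polynomial Lipschitz constants.

\begin{lemma}[Every test contains a vote]\label{lem:key}
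Let $S\subset[n]$, and let $F$ be tractable with $F\ge n^{-O(1)}$. There are tractable vectors $w^i(A)\in\mathbb R^n$, $i\in S$, such that for every $\xi$ with $S\subset C^*$,
\begin{equation}\label{eq:key}
\E\Big[\sqrt{F(A)}\,\exp\Big(-\frac{\chi^2}2\sum_{i\in S}G(w^i)\Big)\,\Big|\,\xi\Big]\le\sqrt{\E[F(A^S)\mid\xi]}.
\end{equation}
The same holds at any strength $t$, with $\chi_t$ in place of $\chi$.
\end{lemma}

\begin{proof}
List the unordered pairs that meet $S$, once each, as $(i_1,j_1),\dots,(i_N,j_N)$ with $i_a\in S$. Write $x_a=A_{i_aj_a}$. Let $u_a$ be the average of $F$ when $x_{a+1},\dots,x_N$ are redrawn from $Q$. Thus $u_N=F(A)$ and $\E[u_0\mid\xi]=\E[F(A^S)\mid\xi]$.

Regard $h_a=\sqrt{u_a/u_{a-1}}$ as a function of $x_a$, so that $\E_Q[h_a^2]=1$. Define
\[
w_a=\chi^{-2}\big(\E_P[h_a]-\E_Q[h_a]\big)=\chi^{-2}\,\E_Q[d\,(h_a-1)].
\]
This number is tractable, and it depends only on the unlisted entries and $x_1,\dots,x_{a-1}$. Let coordinate $j_a$ of $w^{i_a}$ be $w_a$, and let all remaining coordinates be zero. By Cauchy--Schwarz,
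\[
\chi^2w_a^2\le\E_Q[(h_a-1)^2]=2\big(1-\E_Q[h_a]\big).
\]
Since $i_a$ is a member, $x_a$ has law $P$ if $\xi_{j_a}=1$ and law $Q$ otherwise. Given $\xi$, the unlisted entries and $x_1,\dots,x_{a-1}$, the mean of $h_a$ is therefore
\[
\E_Q[h_a]+\xi_{j_a}\chi^2w_a\le1+\frac{\chi^2}2\big(2\xi_{j_a}w_a-w_a^2\big)\le\exp\Big(\frac{\chi^2}2\big(2\xi_{j_a}w_a-w_a^2\big)\Big).
\]
Hence $\sqrt{u_a}\exp\big(-\frac{\chi^2}2\sum_{a'\le a}(2\xi_{j_{a'}}w_{a'}-w_{a'}^2)\big)$ is a supermartingale. Comparing $a=N$ with $a=0$ and using Jensen's inequality gives \eqref{eq:key}.
\end{proof}

As a first consequence, the map $x\mapsto\lambda e^x$ can be inverted.

\begin{lemma}[Backward step]\label{lem:bwd}
Let $y=y_n>0$. Each of the following conditions implies that $y$ is reachable at every $t'>t$.
\begin{enumerate}
\item For a constant $\eta>0$, a polynomial-time estimator with $\|v\|\le1$ has $\E\ip v\xi\ge(1+\eta)e^{y/2}\,tK/\sqrt n$. The model is either $\PP_{\lfloor tK\rfloor,t}$, or $\PP$ with $t=1$.
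\item Some $x=\Omega(1)$ is reachable at a strength $s<t$, and $\limsup\lambda_te^y/x<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the first condition, we may take $v$ nonnegative and symmetric. Apply Lemma~\ref{lem:key} with $S=\{1\}$ and $F(A)=n^{-2}+\E[v_1^2\mid A]\le2$. By symmetry,
\[
\E[\sqrt F\mid\xi_1=1]\ge\E[v_1\mid\xi_1=1]\ge(1+\eta)e^{y/2}/\sqrt n.
\]
In $A^{\{1\}}$, index $1$ is one of $n-|C^*|+1$ exchangeable nonmembers. Since $\|v\|\le1$,
\[
\E[F(A^{\{1\}})\mid\xi_1=1]\le n^{-2}+\E\Big[\frac1{n-|C^*|+1}\,\Big|\,\xi_1=1\Big]=\frac{1+o(1)}n.
\]
Let $\pi$ be the probability, given $\xi_1=1$, that $w^1$ has score at least $y+2\log(1+\eta/2)$. Splitting $\E[\sqrt F\mid\xi_1=1]$ according to this event and using \eqref{eq:key},
\[
(1+\eta)e^{y/2}/\sqrt n\le2\pi+(1+\eta/2+o(1))\,e^{y/2}/\sqrt n.
\]
Thus $\pi=\Omega(n^{-1/2})$. Index $1$ is a member with probability at least $1/n$, so an approximation of $w^1$ has score at least $y$ with probability $n^{-O(1)}$.

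Under the second condition, take $m$ from Lemma~\ref{lem:amp} and put $v=m/\|m\|$, with $v=0$ if $m=0$. By \eqref{eq:gain},
\[
\E\ip v\xi\ge(1-o(1))\sqrt x/\chi_t=(1-o(1))\sqrt{x/\lambda_t}\;tK/\sqrt n,
\]
so the first condition holds.
\end{proof}

\subsection{From a Large Score to Weak Recovery}

A large score may still correspond to a vanishing fraction of the community. We reach the rest by voting on the independent matrices of Lemma~\ref{lem:split}. For $m\in[0,1]^n$ with $\|m\|^2\le g$, where $g\ge4$, define
\[
U_r(m,g)=\Big\{i:\ \sum_{j\ne i}m_j\,d_r\big((H_r)_{ij}\big)\ge\omega_rg/8\Big\}.
\]

\begin{lemma}[Voting]\label{lem:vote}
After decreasing the constant $\theta$, the following holds for fixed $m$ and fixed $\xi$ of size $k$. Let $U=U_r(m,g)$ and $\varepsilon=\exp(-\theta^r\chi^2g)$. Each nonmember lies in $U$ with probability at most $\varepsilon$. If $G(m)\ge g$, then each member lies outside $U$ with probability at most $\varepsilon$, and with probability at least $1-k^{-1/2}$,
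\begin{equation}\label{eq:counts}
|U\setminus C^*|\le2\varepsilon n+\sqrt k,\qquad |C^*\setminus U|\le2\varepsilon k+\sqrt k.
\end{equation}
\end{lemma}

\begin{proof}
The sum defining $U$ has bounded independent terms and variance at most $(1+b)\omega_rg$. Its mean is zero for a nonmember. If $G(m)\ge g$, its mean for a member is at least $\omega_r(g/2-1)\ge\omega_rg/4$. Bernstein's inequality bounds both error probabilities by $e^{-\Omega(\omega_rg)}$, which is at most $\varepsilon$ for a smaller $\theta$.

The indicator of $i\in U$ depends only on row $i$, and a nonempty set of entries lies in at most two rows. By the orthogonal (Hoeffding) decomposition, the variance of a sum of these indicators is thus at most twice the sum of their variances. So a count with mean at most $a$ has variance at most $2a$. It exceeds $2a+\sqrt k$ with probability at most $2a/(a+\sqrt k)^2\le1/(2\sqrt k)$.
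\end{proof}

\begin{lemma}\label{lem:finish}
Fix $s<t$. There is a constant $C$ such that, if a score $x\ge C\log(2+1/\lambda)$ is reachable at $s$, then weak recovery at $t$ is possible.
\end{lemma}

\begin{proof}
Let $k=\lfloor tK\rfloor$. Split the input into a matrix of strength $(s+t)/2$ and $H_1,H_2,\dots$. Lemma~\ref{lem:amp} gives $m^1\in[0,1]^n$ with $\|m^1\|^2\le g\le G(m^1)$ with probability $1-o(1)$, where $\chi^2g\asymp x$. Put
\[
g_r=\theta^{2-2r}g,\qquad y_r=\theta^r\chi^2g_r=\theta^{2-r}\chi^2g,\qquad \varepsilon_r=e^{-y_r}.
\]
In round $r$, compute $U=U_r(m^r,g_r)$. If $\varepsilon_r\le\rho^2$, output $U$. Otherwise let $v=\mathbf 1_U/\sqrt{|U|}$ and $m^{r+1}=[\sqrt{g_{r+1}}\,v]_{g_{r+1}}$.

Suppose that $G(m^r)\ge g_r$ and that \eqref{eq:counts} holds in round $r$. If we stop, then $|U\triangle C^*|\le4\rho^2n+2\sqrt k=o(K)$. If we do not stop, then $k\le2\rho n\le2\sqrt{\varepsilon_r}\,n$. So $|U|\le6\sqrt{\varepsilon_r}\,n$, while $|U\cap C^*|\ge k/2$ if $C$ is large. Therefore
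\[
\chi^2\ip v\xi^2=\Omega(\lambda e^{y_r/2}),\qquad\text{whereas}\qquad \chi^2g_{r+1}\le\theta^{-4}y_r^2.
\]
Since $y_r\ge y_1=\Omega(C\log(2+1/\lambda))$, the first quantity exceeds the second when $C$ is large. Hence $G(m^{r+1})\ge g_{r+1}$.

The $y_r$ grow geometrically, so there are $O(\log\log n)$ rounds. Each fails with probability at most $k^{-1/2}$, and $k\gg\log n$.
\end{proof}

When $\lambda\to0$, the backward step only gives scores of about $\log(1/\lambda)$, which is too little for Lemma~\ref{lem:finish}. The next lemma squares the score. It pools many runs to cover more of the community, and then votes to remove the resulting false positives.

\begin{lemma}\label{lem:square}
Suppose $x\to\infty$ is reachable at $s$. Let $t>s$ and $k=\lfloor tK\rfloor$. Under $\PP_{k,t}$, some polynomial-time estimator $m'$ has
\[
\E G(m')\ge(1-o(1))\min\big\{k,\ x^2/(20\chi^2)\big\}.
\]
\end{lemma}

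\begin{proof}
Choose $s<s_1<s_2<t$. Let $m$ be the estimator of Lemma~\ref{lem:amp} at strength $s_1$. Its parameter $g$ satisfies $x/(5\chi^2)\le g\le k$, so in particular $x\le n$. Split the input into a matrix of strength $s_2$ and $H_1$. Run $m$ on $N=\lceil x^C\rceil$ degraded copies of the first matrix, as in Lemma~\ref{lem:repeat} with $M=x$. From the outputs $m^1,\dots,m^N$, form
\[
m'_i=\max_{a\le N}\ \min\{1,x\,m^a_i\}\,\mathbf 1\{i\in U_1(m^a,g)\}.
\]
Fix $\xi$. By Lemma~\ref{lem:vote},
\[
\E\sum_{i\notin C^*}m_i'^2\le Nx^2g\,e^{-\theta\chi^2g}=o(g).
\]

A member $i$ contributes at least $m'_i$ to the gain. Let $\beta(u)$ be the probability that, in a single run, $m_i>u$ and $G(m)\ge g$. By symmetry and \eqref{eq:gain}, $\int_0^1\beta\ge(1-o(1))g/(2k)$. For $u<1$, apply Lemma~\ref{lem:repeat} to the event defining $\beta(u/x)$, and apply Lemma~\ref{lem:vote} to the first run in which that event occurs. This bounds the probability that $m'_i>u$ from below, and gives
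\[
\E m'_i\ge(1-o(1))I,\qquad I=\int_0^1\min\{x\beta(u/x),1\}\,\dd u.
\]
If $\beta(1/x)\ge1/x$, then $I=1$. Otherwise let $u_0=\inf\{u\ge0:\beta(u)<1/x\}\le1/x$. Since $\beta$ is nonincreasing,
\[
I\ge xu_0\ge x\int_0^{u_0}\beta,\qquad I\ge\int_0^1\min\{x\beta(u),1\}\,\dd u\ge x\int_{u_0}^1\beta.
\]
In both cases $I\ge\min\{1,\frac x2\int_0^1\beta\}$. Summing over members gives $\E G(m')\ge(1-o(1))\min\{k,xg/4\}-o(g)$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

By Lemma~\ref{lem:bwd}, condition \eqref{eq:beat} makes a constant $y>\tau$ reachable at every $t>1$. So it suffices to prove the following proposition, which is also used in Section~\ref{sec:det}.

\begin{proposition}\label{prop}
Let $\lambda\to\lambda_0\in[0,1/e]$. If a constant $y>\tau$ is reachable at every $t>1$, then the conclusions of Theorem~\ref{thm:est} hold.
\end{proposition}

\begin{proof}
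We first show weak recovery at every $u\in(1,t_*]$.

\emph{The case $\lambda_0=0$.} By Lemma~\ref{lem:bwd}, the score $x=\frac12\log(1/\lambda)$ is reachable at every strength above $1$. For those $n$ with $x^2\ge40K\chi^2$, Lemma~\ref{lem:square} at strength $u$ gives $\E\|m'-\xi\|^2=o(K)$, and rounding $m'$ gives weak recovery. For the other $n$, apply Lemma~\ref{lem:square} at strength $(1+u)/2$. The expected score is $\Omega(x^2)$ and scores are at most $n$, so a score $\Omega(x^2)$ is reachable there. As $x^2\gg\log(1/\lambda)$, Lemma~\ref{lem:finish} applies.

\emph{The case $\lambda_0>0$.} Suppose that weak recovery at $u$ is impossible. For $t\in(1,u)$, let $x(t)$ be the supremum of the constants reachable at $t$. This function is nondecreasing, at least $y$, and finite by Lemma~\ref{lem:finish}. At each of its continuity points, Lemmas~\ref{lem:fwd} and~\ref{lem:bwd} give
\[
x(t)\ge t^4\lambda_0e^{x(t)},\qquad x(t)\ge\log\frac{x(t)}{t^4\lambda_0}.
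\]
Together these say that $x(t)e^{-x(t)}=t^4\lambda_0$. The right side is strictly increasing in $t$, whereas $xe^{-x}$ decreases for $x\ge1$. Since the continuity points are dense, $x(t)<1$ at each of them. Letting $t\downarrow1$, the limit of $x(t)$ is a solution of $x=\lambda_0e^x$ in $[0,1]$. It therefore equals $\tau$, contradicting $x(t)\ge y>\tau$.

\emph{Exact recovery.} Let $k=\lfloor t_*K\rfloor$, and assume \eqref{eq:exact} for $\PP^+$. We use \cite[Theorem 3]{HWX}, which covers both the bounded and the Gaussian case and states the following. Let $\eta$ be a sufficiently small constant, and partition $[n]$ into $1/\eta$ equal blocks $S_j$. Suppose that sets $\widehat C_j$ of size $\lceil(1-\eta)k\rceil$, computed from the submatrices on $[n]\setminus S_j$, satisfy $|\widehat C_j\triangle(C^*\setminus S_j)|\le\eta k$ with probability tending to one. Then one round of voting achieves exact recovery.

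Take $\eta$ so small that $s=(1-1.05\eta)t_*>1$. Weak recovery at $s$ yields gain $(1-1.05\eta-o(1))k$. By Lemma~\ref{lem:amp}, with $t$ close to $s$, gain $(1-1.1\eta)k$ is obtained with probability $1-o(1)$ for every community of size at least $sK$. Apply this estimator to $A^{S_j}$, degraded to strength $t$. With probability $1-o(1)$, the community $C^*\setminus S_j$ has size $(1-\eta+o(1))k\ge sK$, so the squared error is at most $(0.1\eta+o(1))k$.

Rounding at $1/2$ on $[n]\setminus S_j$ leaves at most $(0.4\eta+o(1))k$ errors. Adjusting the size to $\lceil(1-\eta)k\rceil$ leaves at most $(0.8\eta+o(1))k$, as required.
\end{proof}

\begin{remark}\label{rmk:sharp}
If $\lambda_0=0$, the constant vector attains the ratio $e^{\tau/2}=1$. If $\lambda_0>0$, start from a constant vector and apply Lemma~\ref{lem:fwd} repeatedly at strengths just below $1$. This reaches any score $x<\tau$. Lemma~\ref{lem:amp} with $t=1$ then gives correlation $(1-o(1))\sqrt{x/\lambda_0}\,K/\sqrt n$ under $\PP$, and $\tau/\lambda_0=e^\tau$.
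\end{remark}

\section{Detection for the General $P/Q$ Model}\label{sec:det}

We begin with the dependence structure of \eqref{eq:saw}. For a path $\gamma=(i_0,\dots,i_r)$ in $V$, let $\cF_\gamma$ be generated by all entries inside $V$ except
\[
A_{i_aj}\quad\text{with}\quad a<r,\quad j\ge i_{a+1},\quad j\notin\{i_0,\dots,i_a\}.
\]
Write $i=i_r$. The entries generating $\cF_\gamma$ fall into three groups:
\begin{itemize}
\item the \emph{row} $x=(A_{ij})_{j\in V\setminus\gamma}$;
\item the entries $Y=(A_{i_ai}:a<r,\ i<i_{a+1})$, which determine $z_\gamma$;
\item the remaining entries $R$, which do not involve $i$.
\end{itemize}
Then $\cF_{\gamma j}$ is generated by $R$, $Y$ and $(x_{j'})_{j'<j}$. By downward induction on the length, $m_\gamma$ is $\cF_\gamma$-measurable. Consequently, for $r<T$ and given $(R,Y)$, the function $L_\gamma$ is a probability density for the row with respect to the product of copies of $Q$. Call this law $\nu_\gamma$. It draws the $x_j$ in increasing order of $j$ from $m_{\gamma j}P+(1-m_{\gamma j})Q$.

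\subsection{Proof of Theorem~\ref{thm:empty}}

The density of $\DD_T$ with respect to $\QQ$ is $\prod_i(1-\rho+\rho L_{(i)})$, where $L_{(i)}$ is computed with $V=[i]$. Under $\QQ$ and given the earlier rows, $L_{(i)}$ has mean $1$ and second moment at most $(1+\kappa^2\chi^2)^n\le e^{1/4}<2$. Each factor of the density thus has conditional second moment at most $1+\rho^2$. So the density has second moment at most $e^{\rho K}$, and \eqref{eq:rare} follows from Cauchy--Schwarz.

Under $\QQ$ we have $\E e^{\Lambda(U)}=1$. By Markov's inequality and a union bound, a witness exists with $\QQ$-probability at most $(n+1)e^{-K}$. By \eqref{eq:rare}, it exists with $\DD_T$-probability $e^{-\Omega(K)}$.

Now assume \eqref{eq:weak}, work under $\PP$, and write $D=D(P\|Q)$. Condition on a community of size $(1+o(1))K$, and let $\eta_n\to0$. Consider the sets $U$ with $|U\triangle C^*|\le\eta_nK$. There are $\exp(o(K\log\frac nK))=\exp(o(K^2D))$ of them. For each one, the witness threshold is $(1+o(1))K\log(n/K)$. The mean of $\Lambda(U)$ is $(1+o(1))K^2D/2$, because $D(Q\|P)=O(D)$, and its variance is $O(K^2D)$.

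By \eqref{eq:weak}, the mean exceeds the threshold by $\Omega(K^2D)$. Bernstein's inequality, or the Gaussian tail bound, shows that $U$ fails to be a witness with probability $\exp(-\Omega(K^2D))$. By a union bound, all these sets are witnesses with probability tending to one. \qed

\subsection{Computational Correlation Decay}

From now on assume the hypotheses of Theorem~\ref{thm:main}, and work under $\PP$. Every tractable vector $w$ satisfies
\begin{equation}\label{eq:noscore}
\PP\{\chi^2G(w)\ge1\}=\negl.
\end{equation}
Otherwise the score $1/2$ would be reachable at every $t>1$ along a subsequence, and Proposition~\ref{prop} with $\lambda_0=\tau=0$ would contradict hardness. If $w$ depends on an index with polynomially many values, then \eqref{eq:noscore} is uniform in that index, since an algorithm can guess it. In the same way, all negligible terms below are uniform over $V\in\{[1],\dots,[n]\}$ and over paths of length at most $T$.

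For $\gamma=(i_0,\dots,i_r)$, let $\E_\gamma$ denote expectation given that $i_0,\dots,i_{r-1}$ are members. Let
\[
\|f\|_\gamma^2=\E[f^2\mid\xi_{i_0}=\dots=\xi_{i_r}=0].
\]
We first check that the cap in \eqref{eq:saw} is almost never active.

\begin{lemma}\label{lem:cap}
For $r<T$, the event $z_\gamma L_\gamma>\kappa$ has negligible probability under $\E_\gamma$.
\end{lemma}

\begin{proof}
Fix an integer $a\ge2$. We have $0\le m_{\gamma j}\le\min\{1,\kappa\}$. By \eqref{eq:mom} and the binomial theorem, the mean of $(1+m_{\gamma j}d(x_j))^a$ given $\xi$ and $\cF_{\gamma j}$ is at most $\exp(O(\kappa\chi^2\xi_j+\kappa^2\chi^2))$. Hence
\[
\E_\gamma[L_\gamma^a\mid\xi,R,Y]\le\exp\big(O(\kappa\chi^2|C^*|+1)\big).
\]
The right side has bounded mean, because $\kappa\chi^2K=\sqrt\lambda/2\to0$. Given $\xi$, the at most $T$ factors $\ell$ in $z_\gamma$ are independent and have bounded moments. So $\E_\gamma[(z_\gamma L_\gamma/\rho)^a]=O(1)$ for every fixed $a$. Since $\kappa/\rho=1/(2\sqrt\lambda)\ge n^{\Omega(1)}$, Markov's inequality completes the proof.
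\end{proof}

Above the information limit, the true posterior concentrates near $C^*$, and the truncated recursion is a poor approximation to it. The next lemma shows that its error nevertheless decays geometrically with the depth when it is tested against tractable functions.

\begin{lemma}\label{lem:decay}
Put $b_r=e^{(T+1)/2}(3\sqrt\lambda)^{T-r}$. Let $\gamma=(i_0,\dots,i_r)$ with $r\le T$, let $i=i_r$, and let $f$ be tractable and $\cF_\gamma$-measurable. Then
\begin{equation}\label{eq:label}
\big|\E_\gamma[(\xi_i-m_\gamma)f]\big|\le\rho\,b_r\|f\|_\gamma+\negl.
\end{equation}
If $r<T$, then also
\begin{equation}\label{eq:row}
\Big|\E_\gamma\Big[f-\int f\,\dd\nu_\gamma\ \Big|\ \xi_i=1\Big]\Big|\le b_r\|f\|_\gamma+\negl,
\end{equation}
where the integral is over the row, with $(R,Y)$ fixed.
\end{lemma}

\begin{proof}
We use downward induction on $r$.

\emph{The bound \eqref{eq:label} for $r=T$.} Here $m_\gamma=0$. With $S=\{i_0,\dots,i_T\}$, the left side is at most $\rho\,\E[\,|f|\mid S\subset C^*]$. Apply Lemma~\ref{lem:key} to $F=f^2+n^{-2c}$. The event $S\subset C^*$ has probability $n^{-O(1)}$. So by \eqref{eq:noscore}, all $T+1$ vectors given by that lemma have score below $1$, except with negligible conditional probability. Given $S\subset C^*$, the matrix $A^S$ has the law of $A$ given $S\cap C^*=\emptyset$. Therefore
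\[
\E[\,|f|\mid S\subset C^*]\le e^{(T+1)/2}\big(\|f\|_\gamma+n^{-c}\big)+\negl.
\]
Since $c$ is arbitrary, \eqref{eq:label} follows.

\emph{From \eqref{eq:label} at length $r+1$ to \eqref{eq:row} at length $r$.} For $j\in V\setminus\gamma$, let $u_j$ be the mean of $f$ when the coordinates of the row after $j$ are generated by the rule defining $\nu_\gamma$. Let $u_{j-}$ be the same mean with coordinate $j$ generated as well. Regarding $u_j$ as a function of $x_j$, put
\[
w_j=\E_P[u_j]-\E_Q[u_j].
\]
Then $w_j$ is tractable and $\cF_{\gamma j}$-measurable, and $u_{j-}=\E_Q[u_j]+m_{\gamma j}w_j$. Telescoping gives
\begin{equation}\label{eq:tele}
f-\int f\,\dd\nu_\gamma=\sum_j\big(u_j-\E_Q[u_j]\big)-\sum_jm_{\gamma j}w_j.
\end{equation}
We use this identity under two different laws.

First suppose that all of $i_0,\dots,i_r$ are members. Given $\xi$ and $\cF_{\gamma j}$, the mean of $u_j-\E_Q[u_j]$ is $\xi_jw_j$. Hence
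\begin{equation}\label{eq:expand}
\E_\gamma\Big[f-\int f\,\dd\nu_\gamma\ \Big|\ \xi_i=1\Big]=\sum_j\E_{\gamma j}\big[(\xi_j-m_{\gamma j})w_j\big].
\end{equation}

Next suppose that none of $i_0,\dots,i_r$ is a member. The row then consists of independent samples from $Q$, independent of $(R,Y)$. So the first sum in \eqref{eq:tele}, which we call $M$, is a sum of martingale differences. By Cauchy--Schwarz, $w_j^2\le\chi^2\,\mathrm{Var}_Q(u_j)$. With $W^2=\sum_j\|w_j\|_\gamma^2$, this gives $W\le\chi\|M\|_\gamma$.

On the other hand, $M$ has mean zero given $(R,Y)$. By \eqref{eq:tele} it therefore equals $f+\sum_jm_{\gamma j}w_j$ minus its conditional mean. Since $m_{\gamma j}\le\kappa$,
\[
\frac W\chi\le\|M\|_\gamma\le\|f\|_\gamma+\kappa\sqrt n\,W=\|f\|_\gamma+\frac W{2\chi}.
\]
Thus $W\le2\chi\|f\|_\gamma$.

Now apply \eqref{eq:label} to each term of \eqref{eq:expand}, and use $\|w_j\|_{\gamma j}^2\le\|w_j\|_\gamma^2/(1-\rho)$. Up to a negligible term, the absolute value of \eqref{eq:expand} is at most
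\[
\rho\,b_{r+1}\sqrt{\frac n{1-\rho}}\;W\le3\rho\chi\sqrt n\;b_{r+1}\|f\|_\gamma=b_r\|f\|_\gamma.
\]

\emph{From \eqref{eq:row} to \eqref{eq:label} at length $r$.} Write $z=z_\gamma$ and $\bar m=zL_\gamma/(1+zL_\gamma)$. By Lemma~\ref{lem:cap}, we may replace $m_\gamma$ by $\bar m$ at negligible cost. Put $\varphi=(1-\bar m)f$.

Under $\E_\gamma$, the odds that $\xi_i=1$ given $(R,Y)$ are exactly $z$. If $\xi_i=0$, the row consists of independent samples from $Q$. Using $\bar m=zL_\gamma(1-\bar m)$, we get
\[
\E_\gamma[(1-\xi_i)\bar mf\mid R,Y]=\frac z{1+z}\int\varphi\,\dd\nu_\gamma=\E_\gamma\Big[\xi_i\int\varphi\,\dd\nu_\gamma\ \Big|\ R,Y\Big].
\]
Since $(\xi_i-\bar m)f=\xi_i\varphi-(1-\xi_i)\bar mf$, it follows that
\[
\E_\gamma[(\xi_i-\bar m)f]=\rho\,\E_\gamma\Big[\varphi-\int\varphi\,\dd\nu_\gamma\ \Big|\ \xi_i=1\Big].
\]
The function $\varphi$ is tractable and $|\varphi|\le|f|$, so \eqref{eq:row} gives \eqref{eq:label}.
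\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Tests}
Let $f_i$ be the following function of the submatrix on $[i]$: the probability that $\phi=1$ after rows $i+1,\dots,n$ are generated by the decoy rule. It is tractable and lies in $[0,1]$. Moreover, $\E f_n=\PP\{\phi=1\}$ and $f_1=\DD_T\{\phi=1\}$.

Under both $\PP$ and the decoy rule, row $i$ is pure noise with probability $1-\rho$, independently of the earlier rows. With $V=[i]$, we thus have
\[
\E[f_i-f_{i-1}]=\rho\,\E\Big[f_i-\int f_i\,\dd\nu_{(i)}\ \Big|\ \xi_i=1\Big].
\]
By \eqref{eq:row}, this is at most $\rho b_0+\negl$ in absolute value. Summing over $i$ bounds the advantage of $\phi$ by $Kb_0+\negl$, and $b_0=O(\lambda^{T/2})$.

\paragraph{Estimators}
Clip $v$ to $[0,1]^n$ and average over its internal randomness. Neither step increases its mean squared error, and the result is tractable. Take $V=[n]$ and $f=v_i-\widehat m_i$. By \eqref{eq:label},
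\begin{align*}
\E(\widehat m_i-\xi_i)^2-\E(v_i-\xi_i)^2&=2\,\E[(\xi_i-\widehat m_i)f]-\E f^2\\
&\le2\rho b_0\|f\|_{(i)}-(1-\rho)\|f\|_{(i)}^2+\negl\le\frac{\rho^2b_0^2}{1-\rho}+\negl.
\end{align*}
Summing over $i$ gives the bound $O(\lambda^TK^2/n)+\negl$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:repeat}}\label{app:repeat}

We use reverse hypercontractivity in the following form. Let $\mathsf N$ be the operator on a product probability space that resamples each coordinate from its own marginal with probability $\eta$, and put $a=1/(1-\eta)$. Alternatively, let $\mathsf N$ be the Gaussian noise operator with correlation $\sigma$, and put $a=1/\sigma^2$. Then for $f\ge0$,
\begin{equation}\label{eq:rhc}
\|\mathsf Nf\|_{q}\ge\|f\|_{p}\qquad\text{whenever }0<p<1\text{ and }1-q=a(1-p).
\end{equation}
The Gaussian statement is due to Borell \cite{Borell}. The other is \cite[Corollary 1.11]{MOS}. It is stated there for positive functions on finite spaces, with no dependence on the space, and extends by approximation over finite product partitions.

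Assume $\beta>0$. Let $h(A)$ be the success probability of one run, given the matrix $A$ of strength $t$. We claim that $h=\mathsf Nf$ for some $f$ with $0\le f\le1$ and $\E f=\beta$, where $a>1$ is a constant. In the Gaussian case, this is clear after subtracting the mean of $A$.

In the bounded case, let $\sigma=s/t$, $\eta=(1-\sigma)/(2B)$ and $\sigma'=\sigma/(1-\eta)$. Given $\xi$, an entry has a law $\pi\le2BQ$. Degrading it is the composition of two steps. First resample it from $\pi$ with probability $\eta$. Then keep it with probability $\sigma'$, and otherwise draw from the normalization of the nonnegative measure $(1-\sigma)Q-\eta\sigma'\pi$, whose mass is $1-\sigma'$. Taking $f$ to be the success probability after the first step proves the claim.

We draw two consequences of \eqref{eq:rhc}. First fix $p$ so small that $q<0$. Since $\|f\|_p\ge\beta^{1/p}$, Markov's inequality applied to $h^q$ gives
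\begin{equation}\label{eq:low}
\Pr\{h\le u\beta^{1/p}\}\le u^{|q|}\qquad(u>0).
\end{equation}
Second, differentiating \eqref{eq:rhc} at $p=1$ gives $a\,\Ent(h)\le\Ent(f)\le\beta\log(1/\beta)$, where $\Ent(h)=\E[h\log h]-\beta\log\beta$. With $c=1-1/a$, this reads
\begin{equation}\label{eq:ent}
\E[h\log(1/h)]\ge c\,\beta\log(1/\beta).
\end{equation}

The probability that one of $N$ runs succeeds is $\E[1-(1-h)^N]$, which increases with $N$. Let $N_0=\lceil4M/c\rceil$.

Suppose first that $\beta\le(eN_0)^{-2/c}$, and put $\beta'=\E[h\,\mathbf 1\{h\le1/N_0\}]$. Since $h\log(\beta/h)\le\beta$,
\[
\E[h\log(1/h)]\le\beta\log N_0+\beta'\log(1/\beta)+\beta.
\]
Comparing with \eqref{eq:ent} gives $\beta'\ge c\beta/2$. For $h\le1/N_0$ we have $1-(1-h)^{N_0}\ge N_0h/2$. So one of $N_0$ runs succeeds with probability at least $N_0\beta'/2\ge M\beta$.

Otherwise $\beta\ge M^{-O(1)}$. By \eqref{eq:low}, $h\ge M^{-O(1)}$ with probability at least $1-1/(2M)$. On that event, $M^{O(1)}$ runs all fail with probability at most $1/(2M)$. \qed

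\section{Proofs of Corollaries~\ref{cor:it} and~\ref{cor:cases}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:it}]
The second assertion follows from Theorem~\ref{thm:empty}. For the first, note that $D(P_{1+\delta}\|Q)\le(1+O(\delta))D(P\|Q)$. This is clear in the Gaussian case. In the bounded case, $D(P_t\|Q)=\E_Q[\Psi(td)]$ with $\Psi(u)=(1+u)\log(1+u)-u$, and on the relevant range $\Psi(u)\asymp u^2$ and $|\Psi'(u)|=O(|u|)$.

So for small $\delta$, the model $\PP^+$ violates the necessary condition of \cite[Theorem 1]{HWX} along every subsequence. No estimator of any complexity achieves weak recovery there. All our proofs remain valid when algorithms may query a fixed sequence of measurable tests at unit cost. Take the tests that attain the total variation distance, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
In both cases $\chi^2\asymp n^{-\beta}$. So Assumption~\ref{ass} holds, and $\lambda\asymp n^{2\alpha-1-\beta}$ is polynomially small. By \cite[Lemma 2]{HWX}, the rate function in \eqref{eq:exact} is at least $E_Q(0)\asymp\chi^2$. Since $K\chi^2\gg\log n$, the model $\PP^+$ satisfies \eqref{eq:exact}, and Theorem~\ref{thm:main} applies to $\DD_T$ with $T$ large.

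By the Chernoff bound and a union bound over at most $n^K$ sets, the stated property fails under $\QQ$ with probability at most $e^{-K}$. By \eqref{eq:rare}, it fails under $\DD_T$ with probability $e^{-\Omega(K)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{App} B.~Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. \emph{SIAM J. Comput.}, 42, 2013.

\bibitem{BMR} J.~Barbier, N.~Macris, and C.~Rush. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. In \emph{NeurIPS}, 2020.

\bibitem{BQ} A.~Bogdanov and Y.~Qiao. On the security of Goldreich's one-way function. \emph{Comput. Complexity}, 21, 2012.

\bibitem{Borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180, 1982.

\bibitem{BBH} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.

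\bibitem{BJ} G.~Bresler and T.~Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. In \emph{COLT}, 2023.

\bibitem{DM} Y.~Deshpande and A.~Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. \emph{Found. Comput. Math.}, 15, 2015.

\bibitem{DHSS} J.~Ding, Y.~Hua, L.~Slot, and D.~Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024, 2025.

\bibitem{HWXpc} B.~Hajek, Y.~Wu, and J.~Xu. Computational lower bounds for community detection on random graphs. In \emph{COLT}, 2015.

\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inform. Theory}, 63, 2017. Numbering follows arXiv:1509.07859.

\bibitem{HWXbp} B.~Hajek, Y.~Wu, and J.~Xu. Recovering a hidden community beyond the Kesten--Stigum threshold in $O(|E|\log^*|V|)$ time. \emph{J. Appl. Probab.}, 55, 2018.

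\bibitem{HWXmp} B.~Hajek, Y.~Wu, and J.~Xu. Submatrix localization via message passing. \emph{J. Mach. Learn. Res.}, 18, 2018.

\bibitem{HS} S.~Hirahara and N.~Shimizu. Planted clique conjectures are equivalent. In \emph{STOC}, 2024.

\bibitem{Li} Z.~Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410, 2026.

\bibitem{MW} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43, 2015.

\bibitem{Mon} A.~Montanari. Finding one community in a sparse graph. \emph{J. Stat. Phys.}, 161, 2015.

\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23, 2013. arXiv:1108.1210.

\bibitem{NR} A.~Nagda and P.~Raghavendra. On optimal distinguishers for planted clique. In \emph{FOCS}, 2025.

\bibitem{NW} A.~Nagda and A.~S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.

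\bibitem{RSWY} C.~Rush, F.~Skerman, A.~S. Wein, and D.~Yang. Is it easier to count communities than find them? In \emph{ITCS}, 2023.

\bibitem{SW} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022.

\bibitem{SGSW} A.~Skeja, D.~Guti\'errez Espinoza, F.~Skerman, and A.~S. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266, 2026.

\bibitem{SoW} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In \emph{STOC}, 2025.

\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.

\bibitem{Yao} A.~C. Yao. Theory and applications of trapdoor functions. In \emph{FOCS}, 1982.

\end{thebibliography}

\end{document}
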